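\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\|#1\|}

\title{Limitations of SGD for Multi-Index Models\\ via a Single Supermartingale}
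\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzilai and Shamir recently proved a lower bound for unmodified stochastic gradient descent (SGD) on multi-index models: if the population gradient is weak and the stochastic gradients are well conditioned, then the first layer stays nearly orthogonal to the relevant directions for a long time. We give a short proof of their general theorem by a different method. We integrate a negative power of the distance to a relevant direction over all linear combinations of the first-layer weights. This integral is a supermartingale up to a factor governed by the population gradient, and its closed form contains the alignment. The theorem then follows from Ville's inequality, without covering arguments or lower bounds on the growth of the weights. The proof also removes the condition on the dimension and extends the same bound from learning rates $\tilde O(d^{-1/2})$ to all learning rates up to $1$.
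\end{abstract}

\noindent\textbf{Keywords:} SGD, Multi-Index Models, Lower Bounds, Method of Mixtures

\section{Introduction}

Some learning problems are hard for stochastic gradient descent (SGD) because its gradients say very little about the target. This is often argued in the Statistical Query model \citep{kearns1998}, where the noise is adversarial, or for a modified algorithm such as SGD on the sphere \citep{benarous2021}. The unmodified algorithm is harder to analyze, since its noise depends on the sample and on the whole past trajectory.

\citet{bs2026} overcame this difficulty for targets that depend on $p$ directions in $\R^d$ and predictors with a linear first layer $W_t$ of width $m$. They introduced a \emph{gradient condition number} $\kappa_T$, and proved that while the population gradient is small, the alignment between the first layer and the target is $\tilde O(\sqrt{\kappa_T mp/d})$. From this theorem they derived lower bounds for periodic targets and for targets with a large information exponent.

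Their proof, the only one we know of, treats the alignment as a ratio. The numerator is the correlation of the weights with a relevant direction. The denominator is the smallest singular value of $W_t$, and most of the work goes into showing that it grows. For this they expand $\norm{W_t^\top\bv}^2$ for a fixed $\bv$ and prove that the diagonal terms concentrate. They control the cross terms by a vector martingale inequality, followed by a second martingale inequality with random variance parameters. A net makes the estimates uniform in $\bv$, and the early iterations need a separate argument that uses a small learning rate. In total there are eleven lemmas, three of them quoted, and a proposition that combines them. This leads us to ask:
\begin{quote}
\emph{Can the alignment be bounded directly, without first proving that the weights grow?}
\end{quote}
We show that it can. Our contributions are the following:
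\begin{itemize}
\item In Section~\ref{sec:idea} we introduce a potential whose closed form contains the alignment. The complete proof, in Appendix~\ref{app:proof}, consists of an elementary one-step inequality, a change of variables, and one application of Ville's inequality. The only other outside results are two textbook estimates for the random initialization.
\item The theorem we obtain, stated in Section~\ref{sec:main}, contains that of Barzilai and Shamir. It needs no lower bound on $d$, and it allows any learning rate, at a logarithmic cost for rates above $1$.
\end{itemize}

The potential combines two classical ideas. Negative powers of the norm are standard Lyapunov functions for proving that a random walk is transient, a method that goes back to \citet{lamperti1960}. The closest relative of our one-step inequality is Lemma~2.2 of \citet{pps2012}, which concerns a small exponent and centered steps taken far from the origin. We need an exponent proportional to $d$, and steps of any length that may have a drift. The second idea is to integrate a family of supermartingales instead of taking a union bound. This is the method of mixtures \citep{robbins1970}, which also produces the determinant in the self-normalized bound of \citet{abbasi2011}. See \citet{wang2023} for mixtures against Lebesgue measure. The setting and the gradient condition number are due to \citet{bs2026}. So are the two closing steps of our proof, a union bound over a basis of the relevant subspace and an induction over time.

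\section{Setting and Preliminaries}\label{sec:prelim}

\paragraph{Predictor and target.}
The predictor is $f_\theta(\bx)=h(W\bx;\bar\theta)$, where $h$ is differentiable, $W\in\R^{m\times d}$ and $\theta=(\bar\theta,W)$. The target is $f^\star(\bx)=\phi(U\bx)$ for a fixed $U\in\R^{p\times d}$ with $1\le p<d$. For a differentiable loss $\ell$ we write $\ell(\theta;\bx)=\ell(f_\theta(\bx),f^\star(\bx))$ and $\Lcal(\theta)=\E_\bx[\ell(\theta;\bx)]$.

\paragraph{Standard SGD.}
The inputs $\bx_1,\bx_2,\ldots$ are i.i.d.\ and independent of $\theta_0$, and $\theta_t=\theta_{t-1}-\eta\nabla_\theta\ell(\theta_{t-1};\bx_t)$. Let $\Fcal_t=\sigma(\theta_0,\bx_1,\ldots,\bx_t)$ and $\E_t=\E[\,\cdot\mid\Fcal_{t-1}]$. Let $\bg_t=\nabla_{W\bx}\ell(\theta_{t-1};\bx_t)\in\R^m$ be the gradient with respect to the output of the first layer. Then
\begin{equation}\label{eq:sgd}
W_t=W_{t-1}-\eta\,\bg_t\bx_t^\top
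\qquad\text{and}\qquad
\E_t[\bg_t\bx_t^\top]=\nabla_W\Lcal(\theta_{t-1}).
\end{equation}
The second identity holds by dominated convergence under the assumptions of Section~\ref{sec:main}.

\paragraph{Additional notation.}
We write $P_A$ for the orthogonal projection onto the row span $\Row(A)$, and $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$. The \emph{alignment} at time $t$, and the size of the population gradient at step $t$, are
\[
\rho_t:=\norm{P_{W_t}P_U}_\op
\qquad\text{and}\qquad
\mu_t:=\norm{\nabla_W\Lcal(\theta_{t-1})}_\op .
\]

\section{Capturing Alignment with a Potential}\label{sec:idea}

This section is an informal guide to the proof, which does not rely on it.

\paragraph{Alignment as a distance.}
For a unit vector $\bu\in\Row(U)$ we have $1-\norm{P_W\bu}^2=\min_{\bv\in\R^m}\norm{\bu-W^\top\bv}^2$. Thus the alignment is small if none of the walks $\bu-W_t^\top\bv$ gets far inside the unit ball. By \eqref{eq:sgd}, the steps of each walk are scalar multiples of the inputs.

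\paragraph{Noise pushes each walk outward.}
Suppose a walk is at a unit vector $\bz$ and takes a short step $\beta a\bx$, where $|a|\le1$ and $\E[a^2]\ge1/\kappa$. To second order in $\beta$,
\[
\norm{\bz+\beta a\bx}^{-2q}\approx 1-2q\beta a\,\bz^\top\bx-q\beta^2a^2\norm{\bx}^2+2q(q+1)\beta^2a^2(\bz^\top\bx)^2 .
\]
Here $\norm{\bx}^2$ is of order $d$, while $(\bz^\top\bx)^2$ is of order $1$. If $q$ is a small multiple of $d/\kappa$, the last two terms together have a negative mean, of size at least $(q\beta)^2$. Completing the square, the expectation is at most $1+O(\norm{\E[a\bx]}^2)$. Lemma~\ref{lem:step} proves this bound for every $\beta$. Since $\beta$ is proportional to $\eta\norm{\bv}$, one bound serves all $\bv$ and all learning rates.

\paragraph{Integrating over the walks.}
The same bound therefore applies to
\[
\Phi(W)=\int_{\R^m}\frac{d\bv}{\norm{\bu-W^\top\bv}^{2q}}
\;\propto\;
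\frac{1}{\sqrt{\det(WW^\top)}\,\bigl(1-\norm{P_W\bu}^2\bigr)^{q-m/2}} .
\]
So $\log\Phi(W_t)$ is unlikely to rise by much more than $\sum_{j\le t}\mu_j^2$. The determinant is in the denominator, so we only need to bound it from \emph{above}. The triangle inequality shows that its logarithm is $\tilde O(m)$. Hence $q\norm{P_{W_t}\bu}^2=\tilde O(m+\sum_{j\le t}\mu_j^2)$. This explains both the scale $\kappa m/d$ and the time horizon $1/\mu^2$.

\section{General Lower Bound}\label{sec:main}

We work under the assumptions of \citet{bs2026}, except that the inputs need not be centered.

\begin{assumption}[Inputs]\label{ass:inputs}
There are $K_1,K_2,\alpha_2>0$ such that for all unit vectors $\bz$ and all $\gamma>0$,
\[
\Pr\bigl(|\bz^\top\bx|\ge\gamma\bigr)\le2e^{-\gamma^2/K_1^2},
\qquad
\Pr\bigl(\bigl|\norm{\bx}^2-\alpha_2d\bigr|\ge\gamma\bigr)\le2\exp\Bigl(-\min\Bigl\{\frac{\gamma^2}{K_2^4d},\frac{\gamma}{K_2^2}\Bigr\}\Bigr).
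\]
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
The entries of $\sqrt d\,W_0$ are i.i.d.\ with mean $0$ and variance $1$, and there is $K_3>0$ with $\Pr(|\sqrt d\,(W_0)_{ij}|\ge\gamma)\le2e^{-\gamma^2/K_3^2}$ for all $\gamma>0$.\footnote{This is the form used in the proofs of \citet{bs2026}. In their displayed assumption the factor $d$ is misplaced; see Appendix~\ref{app:remarks}.}
\end{assumption}

\begin{assumption}[Gradients]\label{ass:grad}
There is $G>0$ such that for every $\theta$, almost surely $\norm{\nabla_{W\bx}\ell(\theta;\bx)}\le G$.
\end{assumption}

\begin{definition}
The gradient condition number is $\kappa_T:=G^2\big/\min_{t\le T}\min_{\norm{\bv}=1}\E_t[(\bv^\top\bg_t)^2]$.
\end{definition}

Note that $\kappa_t\in[1,\infty]$ is $\Fcal_{t-1}$-measurable and nondecreasing in $t$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:inputs}--\ref{ass:grad} there is $C>0$, depending only on $K_1,K_2,K_3,\alpha_2,G$, with the following property. Let $\delta\in(0,1)$, $\bar\kappa\ge1$, $T\in\N$ and $\eta>0$, and set
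\[
r:=C\sqrt{\frac{\bar\kappa mp\,\log\bigl(Tdp\max\{1,\eta\}/\delta\bigr)}{d}} .
\]
Let $\psi:[0,1]\to[0,\infty)$ be increasing, with $\norm{\nabla_W\Lcal(\theta)}_F\le\psi(\norm{P_WP_U}_\op)$ for all $\theta$. If $r\le1$ and $T\le1/\psi(r)^2$, then with probability at least $1-\delta$,
\[
\kappa_T\le\bar\kappa\quad\Longrightarrow\quad\norm{P_{W_t}P_U}_\op\le r\ \text{ for all }0\le t\le T .
\]
\end{theorem}

For $r>1$ the conclusion is trivial. The main theorem of \citet[Section~4]{bs2026} has the two further hypotheses
\[
d\ge c\,\bar\kappa^2m^2\log(Tdp/\delta)^2
\qquad\text{and}\qquad
\eta\le\frac{c'}{\bar\kappa^2\sqrt{md\log(Tdp/\delta)}} .
\]
With $c'=1$ the second one gives $\eta<1$, and then $r$ is exactly their bound. Their theorem is therefore a special case of Theorem~\ref{thm:main}.

They express the conclusion with the words ``conditioned on $\kappa_T\le\bar\kappa$''. The implication displayed above is what their argument establishes, and it is the form they use to bound $\kappa_T$ for two-layer networks. The words cannot refer to a conditional probability, since that statement is false (Appendix~\ref{app:remarks}). A valid conditional statement follows from Theorem~\ref{thm:main} on replacing $\delta$ by $\delta\Pr(\kappa_T\le\bar\kappa)$.

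\section{Discussion and Some Open Questions}

The proof bounds the alignment by the population gradients met along the trajectory. Inequality \eqref{eq:rho} below says that, up to constants and a logarithm, $\rho_t^2\le\bar\kappa p\,(m+\sum_{j\le t}\mu_j^2)/d$. We always have $\mu_j\le G\sup_{\norm{\bz}=1}\E|\bz^\top\bx|\le2GK_1$. So for fixed $\bar\kappa,m,p$, the same inequality shows that constant alignment takes $\Omega(d)$ steps, a bound that \citet{bs2026} prove in a separate proposition. On the other hand, their proof yields a growth rate for $s_m(W_t)$, and ours does not.

Two extensions seem worth exploring. Our one-step inequality uses the fact that each update has rank one, and a version for mini-batches would be useful. We also use the lower bound on $\E_t[(\bv^\top\bg_t)^2]$ at every step. It would be interesting to find a potential that needs it only on average over time.

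\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We use the following standard facts.
\begin{itemize}
\item \emph{Ville's inequality} \citep{ville1939}. A nonnegative supermartingale $(M_t)$ with constant $M_0\in(0,\infty)$ satisfies $\Pr(\sup_tM_t>M_0/\delta)\le\delta$.
\item \emph{Initialization} \citep[Theorems 2.6.3 and 4.6.1]{vershynin2018}. Under Assumption~\ref{ass:init} with $m\le d$, there is $K$ depending only on $K_3$ such that for any unit $\bu$, any $i\le m$ and any $\gamma>0$, each of the following holds with probability at least $1-2e^{-\gamma^2}$:
\begin{equation}\label{eq:init}
|(W_0\bu)_i|\le\frac{K\gamma}{\sqrt d},
\qquad\qquad
\max_{j\le m}|s_j(W_0)-1|\le\frac{K(\sqrt m+\gamma)}{\sqrt d}.
\end{equation}
\end{itemize}
Throughout, $0^{-2q}=\infty$ and $0\cdot\infty=0$.

\subsection{A One-Step Inequality}

\begin{lemma}\label{lem:step}
Let $q,\kappa\ge1$ and $n=100K_1^2\kappa q$. Let $\bx$ satisfy the first bound of Assumption~\ref{ass:inputs}, and let $a$ be a random variable, possibly dependent on $\bx$, with $|a|\le1$ and $\E[a^2]\ge1/\kappa$. Then for every subspace $V\subseteq\R^d$, every $\bz\in V$ and every $\beta\ge0$,
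\[
\E\Bigl[\norm{\bz+\beta a\bx}^{-2q}\,\one\{\dist(\bx,V)^2\ge n\}\Bigr]
\le\Bigl(1+\frac{\norm{\E[a\bx]}^2}{K_1^2}\Bigr)\norm{\bz}^{-2q}.
\]
\end{lemma}

\begin{proof}
The case $\bz=0$ is trivial, so by rescaling $\bz$ and $\beta$ we may assume $\norm{\bz}=1$. Put
\[
\lambda:=\beta\sqrt{qn},\qquad y:=\lambda a,\qquad \zeta:=\sqrt{q/n}\;\bz^\top\bx=\frac{\bz^\top\bx}{10K_1\sqrt\kappa}.
\]
Since $\Pr(20\zeta^2\ge w)\le2e^{-5\kappa w}$,
\begin{equation}\label{eq:mgf}
\E\bigl[e^{20\zeta^2}-1\bigr]\le\int_0^\infty2e^{w-5\kappa w}\,dw=\frac{2}{5\kappa-1}\le\frac1{2\kappa}.
\end{equation}
Split $\bx$ into its components along $\bz$ and orthogonal to $\bz$. When $\dist(\bx,V)^2\ge n$, this gives
\[
\norm{\bz+\beta a\bx}^2\ge(1+\beta a\,\bz^\top\bx)^2+\beta^2a^2n=(1+y\zeta/q)^2+y^2/q=:R .
\]
Note that $R>0$ always. It suffices to bound the expectation of $F:=R^{-q}$.

\medskip\noindent\emph{Long steps.}
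By Cauchy--Schwarz,
\[
1=\Bigl(\Bigl(1+\frac{y\zeta}{q}\Bigr)-\frac{y\zeta}{q}\Bigr)^2
\le\Bigl(\Bigl(1+\frac{y\zeta}{q}\Bigr)^2+\frac{y^2}{2q}\Bigr)\Bigl(1+\frac{2\zeta^2}{q}\Bigr),
\]
so $R\,(1+2\zeta^2/q)\ge1+y^2/(2q)$. Raising to the power $q$ and using Bernoulli's inequality, we get for every $\lambda$
\begin{equation}\label{eq:long}
F\le\frac{e^{2\zeta^2}}{1+y^2/2}\le e^{2\zeta^2}-\frac{y^2}{2+y^2}.
\end{equation}
If $\lambda\ge1/2$, then $y^2/(2+y^2)\ge a^2\lambda^2/(2+\lambda^2)\ge a^2/9$. Also $e^{2\zeta^2}-1\le(e^{20\zeta^2}-1)/10$ by convexity. So \eqref{eq:mgf} gives $\E[F]\le1+\frac1{20\kappa}-\frac1{9\kappa}\le1$.

\medskip\noindent\emph{Short steps.}
Now let $\lambda<1/2$, and put $Z:=2y\zeta+y^2$. Bernoulli's inequality gives $R^q\ge1+q(R-1)\ge1+Z$, that is, $F(1+Z)\le1$. Multiplying by $1-Z+Z^2>0$ gives $F(1+Z^3)\le1-Z+Z^2$. We have $-Z\le\zeta^2$, and $F\le e^{2\zeta^2}$ by \eqref{eq:long}. Hence
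\[
F\le1-Z+Z^2\bigl(1+\zeta^2e^{2\zeta^2}\bigr)\le1-Z+Z^2e^{3\zeta^2}.
\]
Since $|y|\le1/2$, we also have $Z^2=y^2(y+2\zeta)^2\le y^2(\frac12+8\zeta^2)\le\frac12y^2e^{16\zeta^2}$. Therefore
\[
F\le1-2y\zeta-\frac{y^2}{2}+\frac{y^2}{2}\bigl(e^{20\zeta^2}-1\bigr).
\]
Take expectations, using $\E[y^2]\ge\lambda^2/\kappa$ for the third term, and $y^2\le\lambda^2$ with \eqref{eq:mgf} for the fourth. Maximizing over $\lambda$ then gives
\[
\E[F]\le1-2\lambda\,\E[a\zeta]-\frac{\lambda^2}{4\kappa}
\le1+4\kappa\,(\E[a\zeta])^2
\le1+\frac{\norm{\E[a\bx]}^2}{K_1^2}.\qedhere
\]
\end{proof}

\subsection{The Potential}

For a unit vector $\bu\in\R^d$ and $q>m/2$, define
\[
\Phi(W):=\int_{\R^m}\norm{\bu-W^\top\bv}^{-2q}\,d\bv .
\]

\begin{lemma}\label{lem:potential}
$\Phi(W)$ is finite if and only if $W$ has rank $m$ and $\norm{P_W\bu}<1$. In that case
\[
\Phi(W)=I\cdot\det(WW^\top)^{-1/2}\,\bigl(1-\norm{P_W\bu}^2\bigr)^{-(q-m/2)},
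\]
where $I:=\int_{\R^m}(1+\norm{\bw}^2)^{-q}\,d\bw\in(0,\infty)$ does not depend on $W$.
\end{lemma}

\begin{proof}
Let $\Delta:=(1-\norm{P_W\bu}^2)^{1/2}$, and choose $\bv_0$ with $W^\top\bv_0=P_W\bu$. Then
\[
\norm{\bu-W^\top\bv}^2=\Delta^2+\norm{W^\top(\bv-\bv_0)}^2 .
\]
If $\Delta=0$, the integral diverges at $\bv_0$ because $2q>m$. If the rank is less than $m$, it diverges because the integrand is positive and constant along $\ker W^\top$. Otherwise, substitute $\bv=\bv_0+\Delta\,(WW^\top)^{-1/2}\bw$.
\end{proof}

\subsection{Proof of the Theorem}

From here on, constants depend only on $K_1,K_2,K_3,\alpha_2,G$, and $\lesssim$ hides such a constant. We first treat a single direction.

\begin{proposition}\label{prop:one}
Under Assumptions \ref{ass:inputs}--\ref{ass:grad} there is a constant $C_0$ with the following property. Let $\bu$ be a unit vector, $\delta\in(0,1)$, $\bar\kappa\ge1$, $T\in\N$, $\eta>0$ and $\Lambda:=\log(Td\max\{1,\eta\}/\delta)$. With probability at least $1-\delta$, if $\kappa_T\le\bar\kappa$ then
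\[
\norm{P_{W_t}\bu}^2\le\frac{C_0\bar\kappa}{d}\Bigl(m\Lambda+\sum_{j=1}^t\mu_j^2\Bigr)
\qquad\text{for all }0\le t\le T .
\]
\end{proposition}

\begin{proof}
Write $b_t:=\norm{P_{W_t}\bu}^2$, and note that $\Lambda\ge\log2$. We may assume $d\ge C_1\bar\kappa m\Lambda$ for a large constant $C_1$, since otherwise $b_t\le1$ proves the claim for any $C_0\ge C_1$. Set
\[
n:=\frac{\alpha_2d}{4},\qquad q:=\frac{n}{100K_1^2\bar\kappa},\qquad V_t:=\Row(W_{t-1})+\R\bu .
\]
For large $C_1$ we have $m\le d$ and $m\le q$.

\paragraph{Typical initialization and inputs.}
For large $C_1$, each of the following events has probability at least $1-\delta/3$:
\begin{enumerate}
\item[(a)] $\frac12\le s_m(W_0)\le s_1(W_0)\le2$, $\;b_0\lesssim m\Lambda/d$, and $b_0<1$.
\item[(b)] $\norm{\bx_t}^2\le6n$ and $\dist(\bx_t,V_t)^2\ge n$ for all $1\le t\le T$.
\end{enumerate}
For (a), apply the $m+1$ bounds in \eqref{eq:init} with $\gamma^2=\log(12m/\delta)\lesssim\Lambda$, and use $b_0\le\norm{W_0\bu}^2/s_m(W_0)^2$.

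For (b), it suffices that $2n\le\norm{\bx_t}^2\le6n$ and that the projection of $\bx_t$ onto $V_t$ has squared norm at most $n$. The subspace $V_t$ is independent of $\bx_t$ and has dimension at most $2m$. Apply Assumption~\ref{ass:inputs} to $\norm{\bx_t}^2$, and to each vector of an orthonormal basis of $V_t$ with $\gamma^2=n/(2m)$. For some constant $c>0$, the total failure probability is at most $T(2e^{-cd}+4me^{-cd/m})\le6Td\,e^{-cC_1\Lambda}\le\delta/3$.

\paragraph{The supermartingale.}
Let $A_t$ be the event that $\kappa_t\le\bar\kappa$ and $\dist(\bx_t,V_t)^2\ge n$. For $\bv\ne0$, \eqref{eq:sgd} gives $\bu-W_t^\top\bv=\bz+\beta a\bx_t$, where
\[
\bz:=\bu-W_{t-1}^\top\bv\in V_t,\qquad\beta:=\eta G\norm{\bv},\qquad a:=\frac{\bv^\top\bg_t}{G\norm{\bv}} .
\]
Here $|a|\le1$ and $\norm{\E_t[a\bx_t]}\le\mu_t/G$. On the $\Fcal_{t-1}$-measurable event $\kappa_t\le\bar\kappa$ we also have $\E_t[a^2]\ge1/\bar\kappa$. Apply Lemma~\ref{lem:step} conditionally on $\Fcal_{t-1}$, and integrate over $\bv$ using Tonelli's theorem:
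\[
\E_t\bigl[\Phi(W_t)\one_{A_t}\bigr]\le e^{\mu_t^2/(K_1G)^2}\,\Phi(W_{t-1}).
\]
Condition on any $\theta_0$ satisfying (a), so that $\Phi(W_0)<\infty$ by Lemma~\ref{lem:potential}. Since $\mu_t$ is $\Fcal_{t-1}$-measurable,
\[
M_t:=\Phi(W_t)\prod_{j=1}^t\one_{A_j}\,e^{-\mu_j^2/(K_1G)^2}
\]
is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/3$,
\begin{enumerate}
\item[(c)] $M_t\le3\Phi(W_0)/\delta$ for all $t$.
\end{enumerate}

\paragraph{Reading off the alignment.}
Events (a)--(c) hold together with probability at least $1-\delta$. Suppose that they do, that $\kappa_T\le\bar\kappa$, and that $t\le T$. Then $A_1,\ldots,A_t$ all occur, so $\Phi(W_t)$ is finite. Taking logarithms in (c) and using Lemma~\ref{lem:potential},
\[
\Bigl(q-\frac m2\Bigr)\log\frac{1-b_0}{1-b_t}
\le\frac12\log\frac{\det(W_tW_t^\top)}{\det(W_0W_0^\top)}+\log\frac3\delta+\sum_{j=1}^t\frac{\mu_j^2}{(K_1G)^2}.
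\]
By the triangle inequality, $s_1(W_t)\le2+\eta TG\sqrt{6n}$. So the first term on the right is at most $m\log(2s_1(W_t))\lesssim m\Lambda$, and the second is $\lesssim\Lambda$. If $b_t\ge b_0$, the left side is at least $\frac q2(b_t-b_0)$, because $-\log(1-b)$ has derivative at least $1$ on $[0,1)$. Thus in all cases
\[
b_t-b_0\lesssim\frac1q\Bigl(m\Lambda+\sum_{j=1}^t\mu_j^2\Bigr).
\]
The claim follows, since $1/q\lesssim\bar\kappa/d$ and $b_0\lesssim m\Lambda/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C:=\sqrt{3C_0}$ and $\Lambda:=\log(Tdp\max\{1,\eta\}/\delta)>1/2$. Apply Proposition~\ref{prop:one}, with $\delta/p$ in place of $\delta$, to each vector $\bu_i$ of an orthonormal basis of $\Row(U)$. With probability at least $1-\delta$, if $\kappa_T\le\bar\kappa$ then for all $0\le t\le T$,
\begin{equation}\label{eq:rho}
\rho_t^2\le\norm{P_{W_t}P_U}_F^2=\sum_i\norm{P_{W_t}\bu_i}^2\le\frac{C_0\bar\kappa p}{d}\Bigl(m\Lambda+\sum_{j=1}^t\mu_j^2\Bigr).
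\end{equation}
Suppose that $\rho_j\le r$ for all $0\le j<t$, which is vacuous for $t=0$. Since $\mu_j\le\psi(\rho_{j-1})$, we get $\sum_{j=1}^t\mu_j^2\le T\psi(r)^2\le1\le2m\Lambda$. Then \eqref{eq:rho} gives $\rho_t^2\le3C_0\bar\kappa mp\Lambda/d=r^2$, and the theorem follows by induction on $t$.
\end{proof}

\section{Two Remarks on the Original Statement}\label{app:remarks}

In two places we follow what \citet{bs2026} use in their proofs, rather than the most literal reading of their statement. The examples below show that both choices are necessary. They play no role in the proof of Theorem~\ref{thm:main}.

\paragraph{Conditioning on $\kappa_T\le\bar\kappa$.}
This event may be rare, and conditioning on it may bias the samples. Let $m=1$, let $\bx$ and $\sqrt d\,W_0$ be uniform on $\{\pm1\}^d$, and let $U$ select the first three coordinates. Take $\eta=1/d$, $T=d^2$, $\bar\kappa=2$, $\delta=1/2$, a scalar parameter $\bar\theta$ with $\bar\theta_0=0$, and
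\[
f^\star(\bx)=2+\tfrac12(1-x_1)x_2x_3,\qquad
h(z;\bar\theta)=z\cos^2(\pi\bar\theta/2)+d\cdot\bar\theta,\qquad
\ell(\hat y,y)=-\hat yy .
\]
The assumptions hold with absolute constants and $G=3$. Since $\E[f^\star(\bx)\bx]=0$, we have $\nabla_W\Lcal\equiv0$ and may take $\psi(\rho)=\rho/d$. For large $d$, all hypotheses of the original theorem hold.

The SGD update is $\bar\theta_t=\bar\theta_{t-1}+f^\star(\bx_t)$. The increment is $2$ if the first coordinate of $\bx_t$ is $1$, and is odd otherwise. Moreover, $\bg_t=-f^\star(\bx_t)$ if $\bar\theta_{t-1}$ is even, and $\bg_t=0$ if it is odd. As $\E[f^\star(\bx)^2]=9/2$, the event $\kappa_T\le2$ says exactly that $\bx_1,\ldots,\bx_{T-1}$ all have first coordinate $1$. Given this event, $W_{T-1}=W_0+\frac2d\sum_{t<T}\bx_t^\top$ has first coordinate at least $d$, while its other coordinates have total expected squared norm at most $1+4d$. So $\rho_{T-1}\to1$ in conditional probability as $d\to\infty$, although $r\to0$.

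\paragraph{The tail of the initialization.}
The tail bound for the entries of $W_0$ is printed as $2\exp(-\gamma^2/(dK_3^2))$, while the original proofs use $2\exp(-d\gamma^2/K_3^2)$, as in Assumption~\ref{ass:init}. The printed bound allows entries that equal $1$ and $-1$ with probability $1/(2d)$ each and vanish otherwise. Use these entries in the example above, with $T=1$ and $\delta=d^{-2}$. Then $\kappa_1=2$ always. With probability at least $1/(ed)>\delta$, the row $W_0$ is the first coordinate vector up to sign. Since $\norm{W_1-W_0}\le3/\sqrt d$, on this event $\rho_1\to1$, although again $r\to0$.

\end{document}
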